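\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Comparing PRIM and fastPRIM\\ One Principal Component at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Patient Rule Induction Method (PRIM) and its variant fastPRIM estimate a mode by a rectangular box. A theorem of D\'{\i}az-Pach\'on, Dazard and Rao states that, under normality and in the coordinates of the principal components, the fastPRIM box around the bump has a larger volume-adjusted output than a PRIM box containing the bump. We give a one-paragraph proof, whose only tool is that a mean goes up when its lowest values are discarded. It needs no result on boxes of minimal volume, and it avoids an invalid step in the original argument. We also make explicit the conventions that the statement requires, and cover responses that are jointly normal with the predictors.\\
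\textbf{Key words:} Bump hunting, Mode hunting, Peeling, Principal components, Unimodality.
\end{abstract}

\section{Introduction}\label{Intro}

\citet{FF} introduced PRIM to search for regions where a response is large. The algorithm trims a box, one thin slice at a time, until a prescribed probability is left. Its properties were analyzed by \citet{PW}, and \citet{DR} found empirically that it benefits from a rotation of the predictors to sparse principal components (PCs).

Looking for an explanation, \citet{DDR}, hereafter DDR, proposed fastPRIM, which trims all the tails of the PCs equally. Their main result (their Theorem 1) compares the two algorithms in the PC space through the ratio of an output functional $M$ to the volume. Later work by \citet{LDRD} and \citet{LDR} studies which components should be peeled, and we know of no other proof of the comparison itself. A related classical question, that of the most probable rectangle of given area, was considered by \citet{KR}.

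The argument of DDR has three layers. A lemma, quoted without proof, identifies the box of least volume around an ellipsoid over all rotations. A proposition identifies that box with a fastPRIM box $R$. The theorem then observes that a competing box $B$ contains $R$, and compares numerators and denominators separately. For the numerators, it asserts that the density is lower everywhere on $B\setminus R$ than anywhere on $R$. This fails in dimension two and higher: for a spherical normal density and $R=[-1,1]^2$, the outside point $(1.1,0)$ has higher density than the corner $(1,1)$. The resulting claim $M(R)>M(B)$ also fails, because $M$ is the integral of a positive function and $R\subset B$.

Our aim is to replace the three layers by a single step. We keep from DDR the inclusion $R\subset B$ and the intuition that the outer points are the worse ones. However, we treat the ratio as one mean, and we compare two points only when they lie on a line parallel to a principal axis. Corners then cause no trouble, and volumes never have to be compared.

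Section \ref{Notation} fixes the notation and the meaning of the statement. Section \ref{Comparison} proves it as Theorem \ref{main}. Since the definition of $M$ admits a second reading, Section \ref{Joint} proves the statement under that reading too. Nothing in Section \ref{Joint} is used for Theorem \ref{main}.

\section{Notation and basic concepts}\label{Notation}

Let $X\sim N(\mathbf 0,\Sigma)$ be a vector of $p$ predictors and let $Z\sim N(0,\sigma^2)$ be the response. We take $\Sigma$ nonsingular, since otherwise the fastPRIM box has volume zero. We write $\phi_\tau$ for the $N(0,\tau^2)$ density and $\Psi(c)=\int_{-c}^c\phi_1(s)\,ds$.

\subsection{Principal Components and Boxes}

Let $\Sigma=\Gamma\Lambda\Gamma'$, with $\Gamma$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$. The vector of PCs, $Y=\Gamma'X$, has distribution $F$ with density
\[
f_Y(y)=\prod_{j=1}^p\phi_{\sqrt{\lambda_j}}(y_j).
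\]
We work in these coordinates throughout. A \emph{box} is a product of closed intervals of positive, possibly infinite, length. DDR denote by $R_\rho(p,1)$ the output of PRIM in the PC space after one covering stage. All we need to know about it is that it is a box.

The \emph{true bump} is an ellipsoid of concentration
\[
E=\Big\{y:\sum_{j=1}^p y_j^2/\lambda_j\le c^2\Big\},\qquad c>0.
\]
When all $p$ components are kept, fastPRIM returns a centered box whose sides have equal marginal probability. As in Proposition 1 of DDR and in the proof of their Theorem 1, $R$ denotes the fastPRIM box that circumscribes $E$:
\begin{equation}\label{R}
R=J_1\times\cdots\times J_p,\qquad J_j=[-r_j,r_j],\qquad r_j=c\sqrt{\lambda_j}.
\end{equation}
Each $J_j$ has marginal probability $\Psi(c)$, so this is indeed the fastPRIM box of probability $\Psi(c)^p$. Remark \ref{tight} shows that this convention cannot be dropped.

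\subsection{The Volume-Adjusted Output}

DDR measure the output of a region by $M(C)=\int_Cf_Z\,dF$. For a bounded box $B$, the volume-adjusted output is therefore the Lebesgue mean of $g=f_Zf_Y$:
\[
D(B):=\frac{M(B)}{\Vol(B)}=\frac1{\Vol(B)}\int_Bg(y)\,dy.
\]
The weight $f_Z$ will always be bounded, so $M$ is finite and $D(B)=0$ for unbounded $B$.

This definition evaluates the density of the scalar $Z$ at a point of $\mathbb R^p$, and DDR do not say how. Their proof treats $f_Z$ as a function on the predictor space that falls off from the origin. Accordingly, we ask only that
\begin{equation}\label{H}
f_Z \text{ is positive, continuous, and a nonincreasing function of each } |y_j|.
\end{equation}
This covers $\phi_\sigma(\|y\|)$ and $\prod_j\phi_\sigma(y_j)$, both of which give the literal formula when $p=1$. It also covers $\phi_\sigma$ of the Mahalanobis distance, and constant weights. One may instead read $f_Z$ through the conditional law of $Z$ given the predictors, which is the subject of Section \ref{Joint}.

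\section{Comparison of the Algorithms in the PC Space}\label{Comparison}

We can now state the theorem of DDR. Its strict inequality tacitly assumes that the two boxes are different.

\begin{teo}\label{main}
Assume (\ref{H}), and let $B\neq R$ be any box containing the true bump $E$. Then
\begin{equation}\label{ineq}
\frac{M(R)}{\Vol(R)}>\frac{M(B)}{\Vol(B)}.
\end{equation}
In particular, (\ref{ineq}) holds for $B=R_\rho(p,1)$ whenever the PRIM box contains the bump and differs from $R$.
\end{teo}

\begin{proof}
Since $D(R)>0$, we may assume that $B=I_1\times\cdots\times I_p$ is bounded. The points $\pm r_j$ of the $j$-th axis belong to $E$, so $I_j\supseteq J_j$. If $I_j\ne J_j$, peel the side $I_j$ down to $J_j$. On each line parallel to the $j$-th axis, $g$ is a strictly decreasing function of $|y_j|$. Thus every value discarded on that line is smaller than every value kept, and the mean of $g$ on the line strictly increases. Averaging over the other coordinates, $D$ strictly increases. Doing this for each side with $I_j\neq J_j$, of which there is at least one, turns $B$ into $R$.
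\end{proof}

We add three remarks on the scope of the result.

\begin{remark}\label{cond}
DDR also describe $M(B)$ as an output \emph{mean}, which suggests the normalization $M(B)/F(B)$. That version follows at once, since $F(R)\le F(B)$ and (\ref{ineq}) give $D(R)/F(R)>D(B)/F(B)$.
\end{remark}

\begin{remark}
Normality of the predictors is used only to make $f_Y$ strictly decreasing in each $|y_j|$. The proof is unchanged for any elliptical density $f_Y(y)=q(\sum_jy_j^2/\lambda_j)$ with $q$ continuous and strictly decreasing on $[0,\infty)$.
\end{remark}

\begin{remark}\label{tight}
It is not enough that $R$ merely contain $E$. Fix $E$ and a bounded box $B\supset E$, and let the number of covering steps of fastPRIM grow. The volume of its box tends to infinity while $M$ stays bounded, so (\ref{ineq}) is eventually reversed.

Nor is it enough that two boxes containing $E$ have the same probability. Take $p=2$, $\lambda_1>\lambda_2$ and $f_Z(y)=\phi_\sigma(\|y\|)$, and put $k_j=(1+\lambda_j/\sigma^2)^{1/2}$. The centered box with half-sides $c_j\sqrt{\lambda_j}$ has probability $\Psi(c_1)\Psi(c_2)$, and its $D$ is proportional to $\Psi(k_1c_1)\Psi(k_2c_2)/(c_1c_2)$. The curve of constant probability through $(c,c)$ has tangent $(-1,1)$. In that direction $\log D$ has derivative $[\eta(k_2c)-\eta(k_1c)]/c$, where
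\[
\eta(x)=\frac{x\Psi'(x)}{\Psi(x)}=\Big(\int_0^1e^{x^2(1-u^2)/2}\,du\Big)^{-1}.
\]
The derivative is positive because $\eta$ is strictly decreasing. Hence some boxes arbitrarily close to $R$, with the same probability, have larger $D$. Those close enough contain any given ellipsoid of concentration smaller than the one inscribed in $R$.
\end{remark}

\section{Comparison under Joint Normality}\label{Joint}

Suppose now that $(Z,Y)$ is a nondegenerate normal vector, so that $Z$ given $Y=y$ is $N(m(y),\tau^2)$ with $m$ linear and $\tau>0$. Three further candidates for $f_Z(y)$ are then available: the conditional density of $Z$ at $0$, the density of $Z$ at the predicted value, and the conditional mean of the density of $Z$. These are, respectively,
\[
\phi_\tau(m(y)),\qquad \phi_\sigma(m(y)),\qquad
\mathbf E[\phi_\sigma(Z)\mid Y=y]=\phi_{\sqrt{\sigma^2+\tau^2}}(m(y)).
\]
They need not satisfy (\ref{H}), but all are positive, even and log-concave. For such weights the same peeling works, provided that we center the box first and use slices in place of points.

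The centering step is a case of the inequality of \citet{And}, and the comparison of centered boxes belongs to the theory of peakedness of \citet{Bir} and \citet{Kan}. We derive both from the following case of a theorem of \citet{Pre}. To stay self-contained we include its standard proof by level sets \citep[see][]{BL}.

\begin{lem}\label{logc}
Let $G:\mathbb R^n\times\mathbb R^k\to(0,\infty)$ be log-concave and let $Q\subset\mathbb R^k$ be a bounded box. Then $H(x)=\int_QG(x,u)\,du$ is log-concave.
\end{lem}

\begin{proof}
Integrating one variable at a time, we may take $k=1$. Both $G$ and $H$ are continuous, so it suffices to consider the midpoint $x$ of two points $x_0,x_1$. Put $a_i=\max_QG(x_i,\cdot)$ and $a=\sqrt{a_0a_1}$. For $0<s<1$, the sets $A_i=\{u\in Q:G(x_i,u)>sa_i\}$ are nonempty intervals. By log-concavity, $\{u\in Q:G(x,u)>sa\}$ contains the interval $(A_0+A_1)/2$, whose length is the mean of their lengths. Integration over $s\in(0,1)$ gives
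\[
\frac{H(x)}a\ge\frac12\Big(\frac{H(x_0)}{a_0}+\frac{H(x_1)}{a_1}\Big)\ge\frac{\sqrt{H(x_0)H(x_1)}}a.\qedhere
\]
\end{proof}

\begin{teo}\label{joint}
Theorem \ref{main} and Remark \ref{cond} remain true if, instead of (\ref{H}), $f_Z$ is positive, even and log-concave.
\end{teo}

\begin{proof}
An even log-concave function is nonincreasing along rays from the origin. In particular $f_Z$ is bounded, and again we may assume that $B$ is bounded. As before, $B\supsetneq R$. Write $B=v+B_0$ with $B_0$ centered; comparing side lengths, $B_0\supsetneq R$. The function $w\mapsto\int_{B_0}g(w+u)\,du$ is even, and log-concave by Lemma \ref{logc}. Hence $D(B)\le D(B_0)$.

Now consider a centered box with $j$-th side $I_j$, and let $Q$ be the product of its other sides. Write $y=(s,u)$, with $s$ the $j$-th coordinate. The value of $D$ on this box is the mean over $I_j$ of
\[
h(s)=\phi_{\sqrt{\lambda_j}}(s)\cdot\frac1{\Vol(Q)}\int_Qf_Z(s,u)\prod_{i\ne j}\phi_{\sqrt{\lambda_i}}(u_i)\,du,
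\]
where the second factor is just $f_Z(s)$ if $p=1$. That factor is positive, even because $Q=-Q$, and log-concave by Lemma \ref{logc}. So $h$ is strictly decreasing in $|s|$. If $I_j\supsetneq J_j$, peeling $I_j$ down to $J_j$ therefore strictly increases $D$ and leaves the box centered. Peeling the sides of $B_0$ in turn gives $D(B_0)<D(R)$.
\end{proof}

\section{Discussion}

The advantage of fastPRIM in Theorem \ref{main} is a one-dimensional fact. Each side that extends beyond the bump lowers the volume-adjusted output, whatever the other sides are. Thus the proof also shows how to improve a bounded PRIM box containing the bump, one component at a time, and that $R$ is the unique best box containing $E$.

Like the theorem of DDR, our statements compare boxes that are both aligned with the principal components. This is why the minimality of $R$ over all rotations, the one substantial geometric ingredient of the original argument, can be left out.

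\end{document}
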